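\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[top=2cm,bottom=2cm,left=1.5cm,right=1.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Time-optimal state transfer for an open qubit\\ beyond the Markov approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can an open qubit be steered if the control amplitude is unlimited? This question is usually posed for a master equation whose dissipator ignores the control. We study it in the underlying Hamiltonian model. A qubit of frequency $\omega$ is coupled, through the same operator as the control, to an Ohmic field with coupling $\alpha$ and exponential cutoff $\Lambda$, initially in the vacuum. For every fixed $\alpha>0$ and $\omega/\Lambda\to0$, we estimate the minimal time needed to bring the mean of this operator to a prescribed non-extreme value. For $\alpha\le1/2$ it equals $\omega^{-1}(\Lambda/\omega)^{\alpha/(1-\alpha)}$ up to constant factors, and the lower bound holds for every joint initial state of the qubit and the field. For $\alpha>1/2$ we find its exact leading term, of order $\Lambda/\omega^2$, and show that a constant control attains it. After a transient, the other two Bloch coordinates are small in this limit, uniformly in time and in the control, and we find the sharp order of this bound. Finally, for all positive parameter values, exactly two pure states can be approached at times bounded away from zero.
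\end{abstract}

\section{Introduction}

The minimal steering time and the set of reachable states measure what control can achieve in a quantum device. The basic example is a qubit with Hamiltonian $\frac12\omega\sigma_z+\frac12u(t)\sigma_x$ and no bound on the control $u$. Without an environment, the minimal time is of order $1/\omega$, and optimal controls contain impulses~\cite{Heg}.

Lokutsievskiy, Pechen and Zelikin~\cite{LPZ} added a Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) term describing decay at rate $\gamma$. They proved that optimal controls have impulses only at the endpoints. They also showed that, for targets not too close to the Bloch sphere, the minimal time exceeds
\begin{equation}\label{eq:LPZ}
\frac1\gamma\ln\frac{1-\sigma\mu_0}{1-\sigma\mu_1},\qquad\sigma=\sgn(\mu_1-\mu_0),
\end{equation}
by at most $\pi/\omega+e/\gamma$. Here $\mu_{0,1}$ are the lengths of the initial and final Bloch vectors. The reachable set of this equation was estimated in~\cite{LP} and determined in~\cite{ALP}. Its closure contains a ball of radius $1-O(\gamma/\omega)$ and a whole circle of pure states. General control-independent speed limits for GKSL equations are given in~\cite{Lar}.

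The GKSL term is derived for $u=0$, and its derivation does not cover impulses. To learn whether these limits belong to the qubit or to the approximation, one has to keep the environment in the model. This leads to the driven Ohmic spin--boson Hamiltonian
\begin{equation}\label{eq:H}
H(t)=\frac\omega2\sigma_z+\frac12\sigma_x\bigl(u(t)+a(g)+a^*(g)\bigr)+H_f,\qquad g(\nu)=\sqrt{2\alpha\nu}\,e^{-\nu/2\Lambda}.
\end{equation}
For $u=0$, its Born--Markov approximation gives decay at rate $\gamma=\pi\alpha\omega e^{-\omega/\Lambda}$.

The physics of~\eqref{eq:H} for constant or periodic $u$ is reviewed in~\cite{Leg,GH}. The renormalized frequency $\omega_r$ and the golden rule rate that appear below are known from that literature, where they are obtained by adiabatic renormalization and the noninteracting blip approximation. For a constant Hamiltonian and a thermal bath, the golden rule rate was derived rigorously in~\cite{MS,KMS}. The loss of purity caused by entanglement with the field was studied in~\cite{Tuo}, and driving was optimized against it numerically in~\cite{OOE}. A speed limit of a different kind for linearly coupled bosonic drives was obtained in~\cite{RW}. We know of no earlier matching upper and lower bounds on the minimal time for~\eqref{eq:H} over all controls.

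Here we prove such bounds for every fixed coupling $\alpha>0$. Let $(r_x,r_y,r_z)$ be the Bloch vector and $R=(r_y^2+r_z^2)^{1/2}$. Let $T$ be the minimal time for changing $r_x$ from $x_0$ to a fixed $x_1\in(-1,1)$, $x_1\ne x_0$. Unless stated otherwise, the field starts in the vacuum. The results are as follows.
\begin{itemize}
\item If $\alpha\le\frac12$ and $\omega/\Lambda$ is small, then, up to factors depending only on $\alpha,x_0,x_1$,
\[
T\asymp\frac1{\omega_r},\qquad\omega_r=\omega\Bigl(\frac\omega\Lambda\Bigr)^{\alpha/(1-\alpha)}
\]
(Theorem~\ref{thm:time}). The lower bound comes from an operator inequality. It therefore holds for every state of the field, however energetic, squeezed or entangled with the qubit (Theorem~\ref{thm:speed}).

\item If $\alpha>\frac12$ and $\omega/\Lambda\to0$, then, with $\sigma=\sgn(x_1-x_0)$,
\begin{equation}\label{eq:main}
T=\frac{1+o(1)}{\gamma_*}\ln\frac{1-\sigma x_0}{1-\sigma x_1},\qquad
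\gamma_*=\frac{\pi\omega^2}{2\Lambda\,\Gamma(2\alpha)}\Bigl(\frac{2\alpha-1}{e}\Bigr)^{2\alpha-1}.
\end{equation}
The constant control $u=-\sigma(2\alpha-1)\Lambda$ is asymptotically optimal (Theorem~\ref{thm:time}). Compared with~\eqref{eq:LPZ}, the slow variable is $r_x$ instead of the purity.

\item For $\omega\le\Lambda/2$, all controls and all times, $R(t)\le C\bigl(R(0)(1+\Lambda t)^{-2\alpha}+b\bigr)$, where $C=C(\alpha)$ and
\begin{equation}\label{eq:b}
b=\begin{cases}(\omega/\Lambda)^{\alpha/(1-\alpha)},&\alpha<1/2,\\ (\omega/\Lambda)\ln(\Lambda/\omega),&\alpha=1/2,\\ \omega/\Lambda,&\alpha>1/2.\end{cases}
\end{equation}
The order of $b$ cannot be improved (Theorem~\ref{thm:R}). So after a transient, changing $r_x$ is the only transfer problem that survives the limit $\omega/\Lambda\to0$.

\item For all $\alpha,\omega,\Lambda>0$, the pure states that can be approached at times bounded away from zero are exactly the two eigenstates of $\sigma_x$ (Theorem~\ref{thm:pure}). The circle of pure states of the GKSL model is lost entirely.
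\end{itemize}

For $\alpha\le\frac12$ we determine the order of $T$ but not its leading constant. The results do not conflict with the use of the GKSL equation at weak coupling, because $\omega_r$ is close to $\omega$ when $\alpha\ln(\Lambda/\omega)$ is small.

\section{Controlled qubit coupled to a bosonic field}

The field lives in the bosonic Fock space over $\h=L^2(0,\infty)$, with vacuum $\Omega$. Its Hamiltonian $H_f$ is the second quantization of multiplication by the frequency $\nu$. Scalar products are antilinear in the first argument, and $[a(k),a^*(h)]=\av{k,h}$.

A \emph{control} $u$ is a real locally integrable function plus a locally finite sum of impulses. We write $\theta$ for its primitive, with $\theta(0-)=0$. The initial state is $\rho^0\otimes|\Omega\rangle\langle\Omega|$, and $\rho(t)$ is the reduced state of the qubit. With $x_0=r_x(0)$, the minimal time is
\[
T=\inf\{t\ge0:\ r_x(t)=x_1\text{ for some control}\}.
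\]

In all proofs we measure time in units of $1/\Lambda$, so that $\Lambda=1$ and $\omega_r^{1-\alpha}=\omega$. The theorems are stated in the original units. Unless indicated otherwise, the positive constants $C,c$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\alpha$.

Let $|\pm\rangle$ be the eigenvectors of $\sigma_x$ and $\Pi_\pm$ the corresponding projections. Put $S=|+\rangle\langle-|$, with phases chosen so that $\sigma_z=S+S^*$. We call
\[
p=\tr\rho\Pi_+=\tfrac12(1+r_x)\quad\text{and}\quad R=2|\tr\rho S|
\]
the population and the coherence, and we put $R_0=R(0)$.

\begin{remark}\label{rm:sym}
Conjugation by the product of $\sigma_z$ and the field parity preserves the vacuum and changes the signs of $u$ and $r_x$. It is therefore enough to consider transfers that decrease $p$.
\end{remark}

\section{Auxiliary system with a bounded Hamiltonian}

As in~\cite{LPZ}, we take the angle $\theta$ as a new control. The field couples through the same operator as $u$, so one transformation removes both unbounded terms.

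The Weyl operators $W(h)=e^{a^*(h)-a(h)}$ are unitary and satisfy
\begin{equation}\label{eq:weyl}
\begin{gathered}
W(h)W(k)=e^{-i\im\av{h,k}}W(h+k),\qquad a(k)W(h)=W(h)\bigl(a(k)+\av{k,h}\bigr),\\
\av{\Omega,W(h)\Omega}=e^{-\|h\|^2/2}.
\end{gathered}
\end{equation}
Put $h_t=g\,(e^{i\nu t}-1)/\nu\in\h$ and $W_t=W(h_t)$. The Frullani integral gives
\begin{equation}\label{eq:ht}
\begin{gathered}
\|h_t-h_s\|^2=2\alpha\ln\bigl(1+(t-s)^2\bigr),\\
\vartheta(s,t):=\im\av{h_s,h_t}=2\alpha\bigl(\arctan(t-s)+\arctan s-\arctan t\bigr).
\end{gathered}
\end{equation}

For $\omega=0$, equation~\eqref{eq:H} describes forced oscillators. Up to a scalar phase, the propagator is then
\[
U_0(t)=e^{-i\theta(t)\sigma_x/2}\,e^{-itH_f}\,W(-\tfrac12\sigma_xh_t).
\]
For $\omega>0$ the propagator is $U_0(t)U(t)$, where $U(0)=1$ and
\begin{equation}\label{eq:aux}
i\dot U=V(t)U,\qquad V(t)=\frac\omega2\bigl(f(t)A_t+\bar f(t)A_t^*\bigr),\qquad A_t=S\otimes W_t,\qquad f=e^{i\theta}.
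\end{equation}
Since $\|V(t)\|=\omega/2$, the operator $U(t)$ is given by its Dyson series. All operator integrals are taken in the strong sense. These formulas also define the dynamics for controls with impulses.

We purify $\rho^0$ by an idle second qubit, write the initial vector as $\Psi(0)=\psi\otimes\Omega$, and put
\[
\Psi(t)=U(t)\Psi(0),\qquad\av{O}_t=\av{\Psi(t),O\Psi(t)},\qquad X(t)=U(t)^*\sigma_xU(t).
\]
As $U_0$ commutes with $\sigma_x$, the operator $X(t)$ is the Heisenberg evolution of $\sigma_x$ under~\eqref{eq:H}. From~\eqref{eq:aux},
\begin{equation}\label{eq:pR}
R(t)=2|\av{A_t}_t|,\qquad\dot p(t)=\omega\im\bigl(f(t)\av{A_t}_t\bigr),\qquad\|X(t)-X(s)\|\le\omega|t-s|.
\end{equation}

An unbounded control acting for a long time can put any amount of energy into the field, so $\Psi(t)$ need not be close to any reference state. The following version of the pull-through formula bounds the influence of the past without reference to the control.

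\begin{proposition}\label{prop:memory}
Let $k\in\h$, $\phi(s)=\av{k,h_s}$ and
\[
N_t(k)=\int_0^t|\dot\phi(s)|\,ds=\int_0^t|\av{k,e^{i\nu s}g}|\,ds.
\]
For every control, $\Psi(t)$ is in the domains of $a(k)$ and $e^{\pm a(k)}$. For every qubit operator $Q$ and every $h\in\h$,
\begin{gather}
\|e^{\pm a(k)}\Psi(t)-\Psi(t)\|\le e^{N_t(k)}-1,\label{eq:mem1}\\
\av{QW(h)}_t=e^{-(\|h\|^2-\|h-k\|^2)/2}\,\bigl\langle e^{a(k)}\Psi(t),\,QW(h-k)\,e^{-a(k)}\Psi(t)\bigr\rangle,\label{eq:mem2}\\
\bigl(a(k)-\tfrac12\phi(t)\sigma_x\bigr)\Psi(t)=-\tfrac12U(t)\int_0^t\dot\phi(s)X(s)\Psi(0)\,ds.\label{eq:mem3}
\end{gather}
\end{proposition}

See Appendix~\ref{app:memory} for the proof.

\section{Uniform bound on the coherence}

Fix a time scale $\ell\ge1$ and define
\[
w(\tau)=(1+|\tau|)^{-2\alpha}\,\mathbf 1_{|\tau|\le\ell},\qquad I=I(\ell)=\int_\R w(\tau)\,d\tau,\qquad\eta=\omega\sqrt{\ell I}.
\]
Since $c\ell^{1-2\alpha}\le I\le2\ell$, we have
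\begin{equation}\label{eq:I}
\ell^{-\alpha}\le C\sqrt{I/\ell}\le C,\qquad\eta\sqrt{I/\ell}=\omega I.
\end{equation}

We expand the coherence backwards in time and stop at the first gap of length $\ell$. For a fixed bounded operator $O$,
\[
\av{O}_s=\av{O}_{(s-\ell)_+}+\int_{(s-\ell)_+}^s\av{i[V(s'),O]}_{s'}\,ds'.
\]
Start with $O=A_t$ and $s=t$, and iterate. The remainder after $n$ steps is at most $(\omega t)^n/n!$. Hence
\begin{equation}\label{eq:series}
\av{A_t}_t=\sum_{n\ge0}a_n(t),\qquad
a_n(t)=\int\bigl\langle i[V(t_n),\dots i[V(t_1),A_t]\dots]\bigr\rangle_{(t_n-\ell)_+}\,dt_n\cdots dt_1,
\end{equation}
where $t_0=t$ and $(t_{j-1}-\ell)_+\le t_j\le t_{j-1}$. In particular, $a_0(t)=\av{A_t}_{(t-\ell)_+}$. For small $\eta$ this series converges uniformly in time.

\begin{proposition}\label{prop:series}
There is $\eta_0=\eta_0(\alpha)\in(0,1)$ such that, if $\eta\le\eta_0$, then for every control and every $t\ge0$
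\begin{gather*}
|a_0(t)|\le C\bigl(\ell^{-\alpha}+R_0w(t)\bigr),\qquad
|a_1(t)|\le C\bigl(\omega I+R_0w(t)\bigr),\\
\sum_{n\ge2}|a_n(t)|\le C\eta\bigl(\omega I+R_0w(t)\bigr).
\end{gather*}
\end{proposition}

See Appendix~\ref{app:series} for the proof. It follows that, for $\eta\le\eta_0$,
\begin{equation}\label{eq:Rell}
R(t)\le C\bigl(R_0w(t)+\ell^{-\alpha}+\omega I\bigr).
\end{equation}

\begin{theorem}\label{thm:R}
Let $\alpha>0$ and $0<\omega\le\Lambda/2$, let the field start in the vacuum, and define $b$ by~\eqref{eq:b}. For every $\rho^0$, every control and every $t\ge0$,
\[
R(t)\le C\bigl(R_0(1+\Lambda t)^{-2\alpha}+b\bigr).
\]
If $\rho^0=\Pi_+$ and $\omega/\Lambda$ is small enough, then some control gives $R(t)\ge cb$ at some time $t$.
\end{theorem}

\begin{proof}
As $R\le1$, it suffices to consider small $\omega$. Fix $\eta_1\in(0,\eta_0]$ depending only on $\alpha$, and choose $\ell\ge1$ so that $\eta=\eta_1$. There are three cases:
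\begin{itemize}
\item if $\alpha<\frac12$, then $I\asymp\ell^{1-2\alpha}$ and $\ell\asymp\omega^{-1/(1-\alpha)}$;
\item if $\alpha=\frac12$, then $I=2\ln(1+\ell)\asymp\ln(1/\omega)$;
\item if $\alpha>\frac12$, then $I\asymp1$.
\end{itemize}
In each case $\omega I\asymp b$. By~\eqref{eq:I}, $\ell^{-\alpha}\le C\omega I/\eta_1$. The upper bound now follows from~\eqref{eq:Rell}.

Let $\rho^0=\Pi_+$ and $t=\ell$. Then $R_0=0$, $a_0(\ell)=0$, and
\[
a_1(\ell)=-\frac{i\omega}2\int_0^\ell\bar f(s)\av{\Omega,W_\ell W_s^*\Omega}\,ds.
\]
By~\eqref{eq:ht}, the vacuum expectation is smooth in $s$ and has modulus $(1+(\ell-s)^2)^{-\alpha}\ge w(\ell-s)$. Take $\theta(s)$ to be its argument. Then $|a_1(\ell)|\ge\omega I/4$, so $R(\ell)\ge(\frac12-C\eta_1)\omega I$. It remains to take $\eta_1$ small.
\end{proof}

The quantity $b$ is also the order of the ground state coherence found in the physics literature~\cite{LH}. In this sense, after the transient no control exceeds the equilibrium coherence by more than a constant factor.

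\section{Obtaining a desired population}

The first two terms of~\eqref{eq:series} give an approximate equation for $p$. It is a form of the driven noninteracting blip equation~\cite{GH}, with an error bound valid for all controls and times. Its kernel is
\[
G(\tau)=(1+i\tau)^{-2\alpha}=\int_0^\infty P(E)e^{-iE\tau}\,dE,\qquad P(E)=\frac{E^{2\alpha-1}e^{-E}}{\Gamma(2\alpha)}.
\]
Note that $|G|\asymp w$ on $[0,\ell]$.

\begin{proposition}\label{prop:kin}
Let $\ell\ge1$ and $\eta\le\eta_0$. For every control,
\begin{equation}\label{eq:slow}
|p(t)-p(t')|\le C\eta\quad\text{if }|t-t'|\le2\ell.
\end{equation}
For almost every $t\ge2\ell$,
\begin{equation}\label{eq:kin}
\dot p(t)=\omega\im\bigl(f(t)a_0(t)\bigr)+\frac{\omega^2}2\re\int_0^\ell f(t)\bar f(t-\tau)M(t,\tau)\,d\tau+O(\eta\omega^2I).
\end{equation}
Here $a_0(t)$ and $M(t,\tau)$ depend on $f$ only through its restriction to $[0,t-\ell]$. Moreover, $|a_0(t)|\le C\ell^{-\alpha}$, and for any $t'\in[t-\ell,t]$
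\begin{equation}\label{eq:M}
M(t,\tau)=(1-p(t'))G(-\tau)-p(t')G(\tau)+O\bigl(|G(\tau)|(\tau/\ell+\eta)\bigr).
\end{equation}
\end{proposition}

See Appendix~\ref{app:kin} for the proof. Integrating~\eqref{eq:kin} over an interval $J$ leads to the quantities
\begin{equation}\label{eq:B}
B_\pm=\re\iint\limits_{s<t,\ s,t\in J}f(t)\bar f(s)G(\pm(t-s))\,ds\,dt
=\frac12\int_0^\infty P(E')\Bigl|\int_Jf(t)e^{\mp iE't}\,dt\Bigr|^2dE'.
\end{equation}
Suppose that $|J|=L$ and that $f$ is a constant multiple of $e^{iEt}$ on $J$, where $E>0$. Then
\begin{equation}\label{eq:Fejer}
B_\pm=\int_0^\infty P(E')\,\frac{2\sin^2\bigl((E'\mp E)L/2\bigr)}{(E'\mp E)^2}\,dE'.
\end{equation}
This is an integral against the Fej\'er kernel. Thus, for fixed $E$,
\begin{equation}\label{eq:Flim}
B_+/L\to\pi P(E),\qquad B_-/L\to0\qquad\text{as }L\to\infty.
\end{equation}

For $\alpha\le\frac12$, the bound on the first term of~\eqref{eq:kin} is too weak to neglect that term. We remove it by impulses.

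\begin{corollary}\label{cor:cool}
Fix $\alpha>0$ and $\delta\in(0,1)$. For small enough $\omega$ and every $\rho^0$, some constant control with finitely many added impulses of area $\pi$ gives $p(t)\le3\delta$ at a time $t\asymp\omega^{-2}$. If $\alpha<\frac12$, the same can be achieved at a time $t\asymp1/\omega_r$ with $O(1)$ impulses. The constants here depend on $\alpha$ and $\delta$.
\end{corollary}

\begin{proof}
Take $E>0$, $L\ge1$, an integer $m\ge1$ and $\ell=mL$, and assume $\eta\le\eta_0$. Let $\xi_k=\pm1$ be independent fair signs, and put
\[
f(t)=\xi_ke^{iEt}\quad\text{on }J_k=[kL,(k+1)L).
\]
Every realization is a control of the required form. Let $\bar p_k$ be the expectation of $p(kL)$.

Let $k\ge2m$ and $t\in J_k$. Then $a_0(t)$ and $M(t,\tau)$ depend only on signs preceding $\xi_k$. So the first term of~\eqref{eq:kin} has zero expectation, and so does the integrand unless $t-\tau\in J_k$. In the remaining part of the integral, $\tau/\ell\le1/m$. Use~\eqref{eq:M} with $t'=kL$, together with $I(\ell)\le mI(L)$. This gives
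\[
\bar p_{k+1}-\bar p_k\le\frac{\omega^2}2\Bigl((1-\bar p_k)B_--\bar p_kB_++C_0LI(L)\bigl(\tfrac1m+m\eta\bigr)\Bigr),
\]
where $B_\pm$ are given by~\eqref{eq:Fejer} and $C_0=C_0(\alpha)$. Put $\kappa=\omega^2B_+/2$. By~\eqref{eq:B}, $\kappa\le C\eta^2$. Suppose that
\begin{equation}\label{eq:cond}
B_-\le\delta B_+,\qquad C_0LI(L)\bigl(\tfrac1m+m\eta\bigr)\le\delta B_+,\qquad\kappa\le1,\qquad\eta\le\eta_0.
\end{equation}
Then $\bar p_{k+1}\le(1-\kappa)\bar p_k+2\delta\kappa$. Hence $\bar p_n\le3\delta$ for $n=2m+\lceil\kappa^{-1}\ln(1/\delta)\rceil$, and some choice of signs gives $p(nL)\le3\delta$. We satisfy~\eqref{eq:cond} in two ways.

\begin{enumerate}
\item For any $\alpha$, take $E=1$. Using~\eqref{eq:Flim}, fix $L$ so that $B_-\le\delta B_+$, and then fix a large $m$. As $\omega\to0$ we have $\eta\to0$, so~\eqref{eq:cond} holds, and $nL\asymp\omega^{-2}$.

\item For $\alpha<\frac12$, take $E=K/L$ with $1\le K\le L$, and substitute $E'=y/L$ in~\eqref{eq:Fejer}. Keep only $y\in[K,K+1]$ in $B_+$, and bound the sine by one in $B_-$. This gives
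\[
B_+\ge cL^{2-2\alpha}K^{2\alpha-1},\qquad B_-\le CL^{2-2\alpha}K^{2\alpha-2}.
\]
Also $LI(L)\le CL^{2-2\alpha}$. Fix a large $K$, then a large $m$, and put $L=c_1/\omega_r$. Since $\eta\le C(mc_1)^{1-\alpha}$, a small fixed $c_1$ ensures~\eqref{eq:cond}. The requirement $L\ge K$ holds for small $\omega$. Finally, $\kappa\ge c\,c_1^{2-2\alpha}K^{2\alpha-1}$, so $n$ is bounded independently of $\omega$.\qedhere
\end{enumerate}
\end{proof}

\section{Pure states that can be approached}

The next result needs no small parameter.

\begin{theorem}\label{thm:pure}
Let $\alpha,\omega,\Lambda,t_0>0$, let the field start in the vacuum, and let $\rho^0$ be arbitrary. Consider the set of all states $\rho(t)$ obtained with all controls at times $t\ge t_0$. Its closure contains exactly two pure states, $\Pi_+$ and $\Pi_-$.
\end{theorem}

\begin{proof}
We first show that one fixed mode of the field records the current value of $\sigma_x$, whatever the control. Let $\Xi=U_0(t)\Psi(t)$ be the state vector for~\eqref{eq:H}. By~\eqref{eq:weyl},
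\[
U_0(t)^*a(k)U_0(t)=a(e^{i\nu t}k)-\tfrac12\av{e^{i\nu t}k,h_t}\sigma_x.
\]
Applying~\eqref{eq:mem3} to $e^{i\nu t}k$, we obtain
\[
a(k)\Xi=U_0(t)U(t)\int_0^tF_k(\tau)X(t-\tau)\Psi(0)\,d\tau,\qquad F_k(\tau)=-\tfrac i2\av{k,e^{-i\nu\tau}g}.
\]
On the other hand, $\sigma_x\Xi=U_0(t)U(t)X(t)\Psi(0)$.

For $k=\nu^ng$ with $n\ge0$, the function $F_k$ is a nonzero multiple of $z^{n+2}$, where $z=(1+i\tau)^{-1}$. As $\tau$ runs over $[0,\infty]$, the point $z$ traces a semicircle. By Mergelyan's theorem, polynomials are uniformly dense in the continuous functions on this arc. Since $z^2\in L^1(0,\infty)$, the functions $z^{n+2}$ span a dense subspace of $L^1(0,\infty)$.

Fix $\delta>0$ and put $\tau_0=\min(t_0,\delta/\omega)$. Choose $k$ so that $\|F_k-\tau_0^{-1}\mathbf 1_{[0,\tau_0]}\|_{L^1}\le\delta$. By~\eqref{eq:pR},
\begin{equation}\label{eq:record}
\|a(k)\Xi-\sigma_x\Xi\|\le2\delta\qquad\text{for all controls and all }t\ge t_0.
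\end{equation}

Suppose that the reduced states of a sequence $\Xi_n$ of such vectors tend to a rank-one projection $\Pi$. Then $(1-\Pi)\Xi_n\to0$. By~\eqref{eq:record} and the commutation relations, $a(k)\Xi_n$ and $a^*(k)\Xi_n$ are bounded. Put $x=\tr\Pi\sigma_x$ and $Y=\sigma_x-x$. Since $\Pi Y\Pi=0$,
\[
\av{\Xi_n,Ya(k)\Xi_n}=\av{(1-\Pi)\Xi_n,Ya(k)\Xi_n}+\av{a^*(k)\Xi_n,\Pi Y(1-\Pi)\Xi_n}\to0.
\]
But $\av{\Xi_n,Y\sigma_x\Xi_n}\to1-x^2$, so~\eqref{eq:record} gives $1-x^2\le4\delta$. As $\delta$ is arbitrary, $\Pi=\Pi_\pm$.

Conversely, Corollary~\ref{cor:cool} gives $p(t)\le3\delta$ at a time $t\ge t_0$ for a qubit with a small enough frequency $\omega'<\omega$ and some angle $\theta$. The given qubit can imitate this motion. Let $s_n$ be a symmetric square wave with values $\pm1$ and period $1/n$, and use the angle $\theta_n=\theta+s_n\arccos(\omega'/\omega)$. Then $\omega e^{i\theta_n}\to\omega'e^{i\theta}$ weak-$*$ in $L^\infty$. Each matrix element of each Dyson term converges, and the series converges uniformly in $n$. So the operators $U(t)$ converge weakly. The limit is unitary, so they converge strongly. Thus $p(t)$ can be made arbitrarily small, and $\Pi_-$ is in the closure. Remark~\ref{rm:sym} gives $\Pi_+$.
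\end{proof}

\section{Speed limit for an arbitrary state of the field}

For $\alpha\le\frac12$, the slowing of the qubit follows from the commutation relations alone.

\begin{proposition}\label{prop:vertex}
Let $0<\alpha\le\frac12$ and $L\ge1$. For every $v\in L^2(0,L)$,
\[
\Bigl\|\int_0^Lv(t)W_t\,dt\Bigr\|\le CL^{1/2-\alpha}\|v\|_{L^2}.
\]
\end{proposition}

At $\alpha=\frac12$ the operators $W_t$ behave like a free fermion field~\cite{GHM}. Without a cutoff, the boundedness of smeared vertex operators of dimension at most $\frac12$ is known in conformal field theory, where it is obtained by factorizing a free fermion; see~\cite{Reh}. Appendix~\ref{app:vertex} adapts that idea to our setting.

\begin{theorem}\label{thm:speed}
Let $0<\alpha\le\frac12$ and $\omega,\Lambda>0$. For every control and every $t\ge0$, in the operator norm,
\[
\|X(t)-\sigma_x\|\le C(\omega_rt)^{1-\alpha}.
\]
In particular, $|r_x(t)-r_x(0)|\le C(\omega_rt)^{1-\alpha}$ for every joint initial state of the qubit and the field.
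\end{theorem}

\begin{proof}
Denote the final time by $L$ and put $y=\omega L^{1-\alpha}=(\omega_rL)^{1-\alpha}$. For $L\le1$ the claim follows from~\eqref{eq:pR}, so let $L\ge1$.

Define the unitary operators $\psi_t^\pm=e^{\pm i\pi\alpha\sigma_x}W_t^*$. Similar spin-twisted vertex operators occur in integrable boundary field theory~\cite{BLZ}. We have
\[
i[V(t),S]=-\frac{i\omega}2\bar f(t)\sigma_xW_t^*=-\frac{\omega\bar f(t)}{4\sin\pi\alpha}(\psi_t^+-\psi_t^-).
\]
Therefore
\begin{equation}\label{eq:inout}
U(L)^*SU(L)-S=\frac{\omega(Y_--Y_+)}{4\sin\pi\alpha},\qquad Y_\pm=\int_0^L\bar f(t)U(t)^*\psi_t^\pm U(t)\,dt.
\end{equation}

The operator $\psi_t^+$ almost commutes with $V(s)$ for $s<t$, and $\psi_t^-$ almost commutes with it for $s>t$. Indeed, put $\zeta_\pm(s,t)=e^{2i(\vartheta(s,t)\mp\pi\alpha)}$. By~\eqref{eq:weyl},
\[
[A_s,\psi_t^\pm]=(1-\bar\zeta_\pm)A_s\psi_t^\pm,\qquad[A_s^*,\psi_t^\pm]=(1-\zeta_\pm)A_s^*\psi_t^\pm.
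\]
By~\eqref{eq:ht}, for $\pm(t-s)>0$,
\[
|1-\zeta_\pm(s,t)|\le C\Bigl(\frac1{1+|t-s|}+\frac1{1+t}+\frac1{1+s}\Bigr).
\]
Let $J_s^+=(s,L)$ and $J_s^-=(0,s)$. Taking adjoints shows that Proposition~\ref{prop:vertex} also holds with $\psi_t^\pm$ in place of $W_t$. Hence
\begin{equation}\label{eq:comm}
\Bigl\|\int_{J_s^\pm}\bar f(t)[V(s),\psi_t^\pm]\,dt\Bigr\|\le C\omega L^{1/2-\alpha}\Bigl(1+\frac{\sqrt L}{1+s}\Bigr).
\end{equation}

Now move $\psi^+_t$ to the initial time and $\psi_t^-$ to the final time:
\begin{align*}
U(t)^*\psi_t^+U(t)&=\psi_t^++\int_0^tU(s)^*\,i[V(s),\psi_t^+]\,U(s)\,ds,\\
U(t)^*\psi_t^-U(t)&=U(L)^*\psi_t^-U(L)-\int_t^LU(s)^*\,i[V(s),\psi_t^-]\,U(s)\,ds.
\end{align*}
Substitute these identities into $Y_\pm$ and integrate over $t$ first. Proposition~\ref{prop:vertex}, estimate~\eqref{eq:comm} and the inequality $\ln(1+L)\le\sqrt L$ give
\[
\|Y_\pm\|\le CL^{1-\alpha}+C\omega L^{3/2-\alpha}.
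\]
Since $\alpha\le\frac12$, we have $L^{3/2-\alpha}\le L^{2-2\alpha}$. So~\eqref{eq:inout} gives $\|U(L)^*SU(L)-S\|\le C(y+y^2)$. This norm is also at most $2$, and hence it is at most $Cy$. The claim follows from $\sigma_x=SS^*-S^*S$.
\end{proof}

\section{Estimation of the minimal transfer time}

\begin{theorem}\label{thm:time}
Let the field start in the vacuum. Fix $\alpha>0$, an initial state $\rho^0$ with $r_x(0)=x_0$, and $x_1\in(-1,1)$ with $x_1\ne x_0$. Put $\sigma=\sgn(x_1-x_0)$.
\begin{enumerate}
\item If $\alpha\le\frac12$, then for small enough $\omega/\Lambda$
\[
\frac{c\,|x_1-x_0|^{1/(1-\alpha)}}{\omega_r}\le T\le\frac{C_1}{\omega_r},
\]
where $c=c(\alpha)$ and $C_1=C_1(\alpha,x_1)$. For $\alpha<\frac12$, the upper bound is achieved by a constant control with added impulses whose number is bounded independently of $\omega/\Lambda$.

\item If $\alpha>\frac12$, then, with $\gamma_*$ defined in~\eqref{eq:main},
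\[
\lim_{\omega/\Lambda\to0}\gamma_*T=\ln\frac{1-\sigma x_0}{1-\sigma x_1}.
\]
The transfer time of the constant control $u=-\sigma(2\alpha-1)\Lambda$ has the same asymptotics.
\end{enumerate}
\end{theorem}

In both cases $\Lambda T\to\infty$. By Theorem~\ref{thm:R}, the final Bloch vector of any such transfer tends to $(x_1,0,0)$.

\begin{proof}
By Remark~\ref{rm:sym} we may assume $\sigma=-1$. The target population $p_*=(1+x_1)/2$ then satisfies $0<p_*<p(0)$.

Let $\alpha\le\frac12$. The lower bound is Theorem~\ref{thm:speed}. The upper bound follows from Corollary~\ref{cor:cool} with $\delta=p_*/3$ and the continuity of $p$. For $\alpha=\frac12$ we use that $\omega_r=\omega^2$.

Let $\alpha>\frac12$. Then $G$ is integrable and $I\asymp1$. The density $P$ is maximal at $E_*=2\alpha-1$, and $\gamma_*=\frac\pi2\omega^2P(E_*)$. Fix $\lambda$ with $1/\alpha<\lambda<2$ and take $\ell=\omega^{-\lambda}$. As $\omega\to0$, we have $\gamma_*\ell\to0$ and
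\[
\varepsilon:=\frac{\ell^{-\alpha}}\omega+\eta+\frac1\ell\int_0^\ell\tau|G(\tau)|\,d\tau\to0.
\]

Put $p_k=p(k\ell)$. For $k\ge2$, integrate~\eqref{eq:kin} over $J=[k\ell,(k+1)\ell]$ and use~\eqref{eq:M} with $t'=k\ell$. For each $\tau$, the times $t\in J$ with $t-\tau\notin J$ form a set of length $\tau$. Such pairs therefore contribute $O(\omega^2\int_0^\ell\tau|G|\,d\tau)$. We obtain, uniformly in $k$ and in the control,
\begin{equation}\label{eq:step}
p_{k+1}-p_k=\frac{\omega^2}2\bigl((1-p_k)B_--p_kB_+\bigr)+O(\varepsilon\gamma_*\ell).
\end{equation}

By~\eqref{eq:B}, Plancherel's theorem and $|f|=1$, we have $B_-\ge0$ and $B_+\le\pi P(E_*)\ell$. Thus
\[
p_{k+1}\ge(1-\gamma_*\ell)p_k-C\varepsilon\gamma_*\ell.
\]
Under iteration the errors form a geometric series with sum at most $C\varepsilon$. Estimate~\eqref{eq:slow} covers the interval $[0,2\ell]$ and the times between grid points. Hence
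\begin{equation}\label{eq:lower}
p(t)\ge p(0)e^{-\gamma_*t}-o(1)\qquad\text{uniformly in }t\ge0\text{ and in the control}.
\end{equation}
It follows that $\liminf\gamma_*T\ge\ln(p(0)/p_*)$.

For $u\equiv E_*$, relations~\eqref{eq:Flim} and~\eqref{eq:step} give $p_{k+1}=(1-\gamma_*\ell)p_k+o(\gamma_*\ell)$ uniformly in $k$. The same iteration yields $p(t)=p(0)e^{-\gamma_*t}+o(1)$ uniformly in $t\ge0$. By continuity, this control reaches $p_*$ at time $\gamma_*^{-1}(\ln(p(0)/p_*)+o(1))$. Finally, $p(0)/p_*=(1-\sigma x_0)/(1-\sigma x_1)$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:memory}}\label{app:memory}

The $n$-th Dyson term of $\Psi(t)$ is an integral of vectors $\xi\otimes W(m)\Omega$, where $m$ is a signed sum of $n$ vectors $h_s$ with $s\le t$. The total weight of this integral is at most $(\omega t)^n/n!$. Each such vector is an eigenvector of $a(k)$, and its eigenvalue $\av{k,m}$ has modulus at most $nN_t(k)$. So the closed operators $a(k)$ and $e^{\pm a(k)}$ can be applied term by term.

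Identity~\eqref{eq:mem2} holds between any two coherent vectors, because
\[
\av{W(m')\Omega,W(h)W(m)\Omega}=e^{-\|h\|^2/2+\av{m',h}-\av{h,m}}\av{W(m')\Omega,W(m)\Omega}.
\]
Hence it holds for $\Psi(t)$.

Applying $e^{a(k)}$ to the Dyson series replaces $A_s$ by $e^{\phi(s)}A_s$ and $A_s^*$ by $e^{-\phi(s)}A_s^*$. In other words, it replaces $V(s)$ by $e^{\phi(s)\sigma_x/2}V(s)e^{-\phi(s)\sigma_x/2}$. Consequently, the vector $\Phi(t)=e^{-\phi(t)\sigma_x/2}e^{a(k)}\Psi(t)$ solves
\[
\dot\Phi=-iV\Phi-\tfrac12\dot\phi\,\sigma_x\Phi,\qquad\Phi(0)=\Psi(0).
\]
By Duhamel's formula,
\begin{equation}\label{eq:duh}
\Phi(t)=\Psi(t)-\tfrac12U(t)\int_0^t\dot\phi(s)U(s)^*\sigma_x\Phi(s)\,ds.
\end{equation}
Write $N=N_t(k)$. Gronwall's inequality gives $\|\Phi(t)-\Psi(t)\|\le e^{N/2}-1$. Since $|\phi(t)|\le N$,
\[
\|e^{a(k)}\Psi(t)-\Psi(t)\|\le e^{N/2}(e^{N/2}-1)+e^{N/2}-1=e^N-1.
\]
The same holds for $-k$, which proves~\eqref{eq:mem1}. To get~\eqref{eq:mem3}, replace $k$ by $\epsilon k$ in~\eqref{eq:duh} and differentiate at $\epsilon=0$.\qed

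\section{Proof of Proposition~\ref{prop:series}}\label{app:series}

The terms of~\eqref{eq:series} are bounded by weights of a gas of charges with logarithmic interaction, as in~\cite{AY,Leg}. We estimate these weights by grouping the charges in pairs. Related pairing estimates are used for the sine-Gordon model~\cite{HS}.

For real $t_1,\dots,t_n$ define
\[
Z(t_1,\dots,t_n)=\sum_{\mathcal P}\ \prod_{\{i\}\in\mathcal P}\ell^{-\alpha}\prod_{\{i,j\}\in\mathcal P,\ i<j}w(t_i-t_j),
\]
where $\mathcal P$ runs over the partitions of the indices into singletons and pairs.

\begin{lemma}\label{lem:pair}
Let $t_1\ge\dots\ge t_n$ and $q_j=\pm1$, with $|q_1+\dots+q_j|\le1$ for all $j$. Put
\[
\E=\alpha\int_0^\infty\frac{e^{-\nu}(1-e^{-2\ell\nu})}\nu\Bigl|\sum_jq_je^{i\nu t_j}\Bigr|^2d\nu.
\]
Then $e^{-\E}\le C^nZ(t_1,\dots,t_n)$.
\end{lemma}

\begin{proof}
Put $L=1+2\ell$. Then $\E=\alpha\sum_{i,j}q_iq_jK(t_i-t_j)$, where $K(\tau)=\frac12\ln\frac{L^2+\tau^2}{1+\tau^2}$. We compare $K$ with
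\[
K_0(\tau)=\int_1^L\Bigl(1-\frac{|\tau|}r\Bigr)_+\frac{dr}r.
\]
Their difference is $K(\tau)-K_0(\tau)=D(\tau)-D(\tau/L)$, where
\[
D(\tau)=\int_1^\infty\min\Bigl(1,\frac{|\tau|}r\Bigr)\frac{dr}r-\frac12\ln(1+\tau^2).
\]
The last integral equals $|\tau|$ for $|\tau|\le1$ and $1+\ln|\tau|$ otherwise. So $D$ increases from $0$ to $1$ as $|\tau|$ grows. Thus $K-K_0$ vanishes at infinity and has total variation at most $4$. The partial sums of the $q_j$ are bounded by one in modulus, so Abel summation in $j$ gives
\begin{equation}\label{eq:abel}
\E\ge\alpha\sum_{i,j}q_iq_jK_0(t_i-t_j)-4\alpha n.
\end{equation}

The number $(1-|t_i-t_j|/r)_+$ is the probability that $t_i$ and $t_j$ lie in the same cell of a uniformly shifted grid of step $r$. Hence $\sum q_iq_j(1-|t_i-t_j|/r)_+$ is the mean sum of the squared cell charges. It is at least the mean number of cells containing an odd number of points.

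Choose an integer $m\ge0$ with $2^m\le\ell<2^{m+1}$. Keep only $r<2^m$ in the integral defining $K_0$, and write $r=\lambda2^k$ with $1\le\lambda<2$ and $0\le k<m$. Use a common shift, uniform on $[0,\lambda2^m)$, for all $k$. The grids are then nested. For some $\lambda$ and some shift,
\begin{equation}\label{eq:odd}
\sum_{i,j}q_iq_jK_0(t_i-t_j)\ge\ln2\sum_{k=0}^{m-1}n_k,
\end{equation}
where $n_k$ is the number of cells of step $\lambda2^k$ containing an odd number of points.

At stages $k=0,\dots,m-1$, form as many pairs as possible from the still unpaired points in each cell of step $\lambda2^k$. Exactly $n_k$ points are unpaired after stage $k$. So a pair formed at stage $k$ contributes $2k$ to the sum in~\eqref{eq:odd}, and a point that is never paired contributes $m$. By~\eqref{eq:abel} and~\eqref{eq:odd},
\[
e^{-\E}\le e^{4\alpha n}\prod_{\text{pairs}}2^{-2\alpha k}\prod_{\text{singletons}}2^{-\alpha m}.
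\]
The points of a pair formed at stage $k$ are at a distance $\tau<2^{k+1}\le\ell$, so $2^{-2\alpha k}\le3^{2\alpha}w(\tau)$. Also $2^{-\alpha m}\le2^\alpha\ell^{-\alpha}$. This proves the lemma.
\end{proof}

Expand the nested commutator in~\eqref{eq:series}. It has at most $4^n$ terms. Up to a phase, each has the form
\[
(\omega/2)^n\,QW(h),\qquad h=\sum_{j=0}^nq_jh_{t_j},
\]
where $q_j=\pm1$ and $Q$ is a product of the corresponding factors $S$ and $S^*$. The product $Q_j$ formed after $j$ commutators satisfies $[\sigma_x,Q_j]=2(q_0+\dots+q_j)Q_j$. So the term vanishes unless all partial sums of the charges lie in $\{0,\pm1\}$. Consider a nonzero term, and put $q=\sum q_j$ and $t_*=(t_n-\ell)_+$. We claim that
\begin{equation}\label{eq:term}
|\av{QW(h)}_{t_*}|\le C^{n+1}\bigl(Z(t_0,\dots,t_n)+R_0Z(t_0,\dots,t_n,0)\bigr).
\end{equation}

Suppose first that $t_*>0$, so that all $t_j\ge\ell$. Apply Proposition~\ref{prop:memory} with
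\[
k=(1-e^{-\ell\nu})\,\frac g\nu\sum_jq_je^{i\nu t_j}.
\]
Direct integration gives
\[
\av{k,e^{i\nu s}g}=2\alpha\sum_j\frac{q_j\,\ell}{(1+i(t_j-s))(1+\ell+i(t_j-s))}.
\]
Since $t_j-s\ge\ell$ for $s\le t_*$, we get $N_{t_*}(k)\le2\alpha(n+1)$. Next, with $\E$ formed from the points $t_0,\dots,t_n$,
\[
\tfrac12\bigl(\|h\|^2-\|h-k\|^2\bigr)=\E-2\alpha q\sum_jq_j\ln\Bigl|1+\frac\ell{1+it_j}\Bigr|\ge\E-2\alpha(n+1).
\]
By~\eqref{eq:mem1} and~\eqref{eq:mem2}, $|\av{QW(h)}_{t_*}|\le e^{6\alpha(n+1)-\E}$. Lemma~\ref{lem:pair} now gives~\eqref{eq:term}.

If $t_*=0$, the expectation equals $\tr(\rho^0Q)\,e^{-\|h\|^2/2}$. For $q=0$ we have $\|h\|^2/2\ge\E$, and the lemma applies. For $q\ne0$ the same inequality holds after a charge $-q$ is added at time $0$. In that case $Q$ is $S$ or $S^*$, so $|\tr\rho^0Q|=R_0/2$. This proves~\eqref{eq:term}.

For $n=0$ we have $Z(t)=\ell^{-\alpha}$ and $Z(t,0)=\ell^{-2\alpha}+w(t)$. This gives the bound on $a_0$.

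Let $n\ge1$. The points $t_1,\dots,t_n$ are ordered and lie in $J=[t-n\ell,t]$. Since $Z$ is symmetric, its integral over them is at most $1/n!$ times its integral over $J^n$. In the latter integral:
\begin{itemize}
\item a singleton among the integration variables contributes $|J|\ell^{-\alpha}$;
\item a pair of integration variables contributes at most $|J|I$;
\item a variable paired with one of the fixed points $t$ and $0$ contributes at most $I$.
\end{itemize}
By the exponential formula for set partitions, $|a_n(t)|$ is at most $C^{n+1}\omega^n$ times the coefficient of $y^n$ in
\[
\Bigl(\ell^{-\alpha}+Iy+R_0(\ell^{-\alpha}+Iy)^2+R_0w(t)\Bigr)\exp\Bigl(n\ell\bigl(\ell^{-\alpha}y+\tfrac12Iy^2\bigr)\Bigr).
\]
All coefficients are nonnegative, so this one is at most $y^{-n}$ times the value of the function at any $y>0$. Take $y=(\ell I)^{-1/2}$. By~\eqref{eq:I}, the exponent is at most $Cn$, and $\ell^{-\alpha}+Iy\le C\sqrt{I/\ell}\le C$. Therefore
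\[
|a_n(t)|\le C^{n+1}\eta^n\bigl(\sqrt{I/\ell}+R_0w(t)\bigr).
\]
Choose $\eta_0<1$ with $C\eta_0\le\frac12$. Summing over $n$ and using $\eta\sqrt{I/\ell}=\omega I$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:kin}}\label{app:kin}

By~\eqref{eq:pR}, $|\dot p|\le\omega R/2$. Integrate~\eqref{eq:Rell} over an interval of length at most $2\ell$ and use~\eqref{eq:I}. This gives
\[
|p(t)-p(t')|\le C(\omega I+\omega\ell^{1-\alpha}+\omega^2\ell I)\le C\eta,
\]
which is~\eqref{eq:slow}.

For $t\ge2\ell$ we have $w(t)=0$. Write $s=t-\tau$. Since $S^2=0$,
\[
a_1(t)=\frac{i\omega}2\int_0^\ell\bar f(t-\tau)M(t,\tau)\,d\tau,\qquad
M(t,\tau):=\av{\Pi_-W_s^*W_t-\Pi_+W_tW_s^*}_{s-\ell}.
\]
Equation~\eqref{eq:kin} and the bound on $a_0$ follow from~\eqref{eq:pR} and Proposition~\ref{prop:series}. Both $a_0$ and $M$ are expectations of control-independent operators at times not exceeding $t-\ell$. This gives the stated dependence on $f$.

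Put $k=h_t-h_s$. By~\eqref{eq:weyl},
\[
W_s^*W_t=e^{i\vartheta(s,t)}W(k),\qquad W_tW_s^*=e^{-i\vartheta(s,t)}W(k).
\]
Since $s\ge\ell\ge1$, we have $\arctan t-\arctan s\le\tau/\ell$. So~\eqref{eq:ht} gives
\[
e^{\mp i\vartheta(s,t)-\|k\|^2/2}=G(\pm\tau)\bigl(1+O(\tau/\ell)\bigr).
\]
Moreover,
\[
N_{s-\ell}(k)=2\alpha\int_0^{s-\ell}\Bigl|\frac1{1+i(t-s')}-\frac1{1+i(s-s')}\Bigr|\,ds'\le\frac{2\alpha\tau}\ell.
\]
Now~\eqref{eq:mem1} and~\eqref{eq:mem2} with $h=k$ give
\[
\av{\Pi_\pm W(k)}_{s-\ell}=e^{-\|k\|^2/2}\bigl(\av{\Pi_\pm}_{s-\ell}+O(\tau/\ell)\bigr).
\]
By~\eqref{eq:slow}, $p(s-\ell)=p(t')+O(\eta)$, and~\eqref{eq:M} follows.\qed

\section{Proof of Proposition~\ref{prop:vertex}}\label{app:vertex}

We complete $W_t$ to an almost anticommuting family by adding auxiliary modes. Since $e^\nu\ge1+\nu^2$ for $\nu\ge0$ and $2\alpha\le1$, the function
\[
m(\nu)=\frac1{1+\nu^2}-2\alpha e^{-\nu}
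\]
takes values in $[0,1]$. For $t\in[0,L]$ put
\[
h_t'=\sqrt{m(\nu)/\nu}\,\bigl(e^{i\nu t}-\mathbf 1_{\nu<1/L}\bigr),\qquad
\varphi(t)=2\alpha\arctan t+\int_0^{1/L}m(\nu)\frac{\sin\nu t}\nu\,d\nu.
\]
Then $|\varphi(t)|\le C$, and
\[
\|h_t'\|^2\le\int_0^{1/L}\nu t^2\,d\nu+\int_{1/L}^\infty\frac{m(\nu)}\nu\,d\nu\le(1-2\alpha)\ln L+C.
\]

Consider the vectors $\tilde h_t=h_t\oplus h_t'\oplus(1+i\varphi(t))$ in $\h\oplus\h\oplus\mathbb C$, and their Weyl operators $\tilde W_t$. In $\im\av{\tilde h_s,\tilde h_t}$, the first two components produce the extra term $\varphi(s)-\varphi(t)$, and the third component cancels it. What remains is
\[
\im\av{\tilde h_s,\tilde h_t}=\int_0^\infty\frac{\sin\nu(t-s)}{\nu(1+\nu^2)}\,d\nu=\frac\pi2\sgn(t-s)\bigl(1-e^{-|t-s|}\bigr).
\]
By~\eqref{eq:weyl}, $\|\tilde W_s\tilde W_t^*+\tilde W_t^*\tilde W_s\|\le\pi e^{-|t-s|}$. For $B=\int_0^L\tilde v(t)\tilde W_t\,dt$, it follows that
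\[
\|B\|^2\le\|BB^*+B^*B\|\le\pi\iint|\tilde v(s)||\tilde v(t)|e^{-|t-s|}\,ds\,dt\le2\pi\|\tilde v\|_{L^2}^2.
\]

Taking the vacuum expectation over the auxiliary modes does not increase the norm. It sends $\tilde W_t$ to $\mu(t)W_t$, where
\[
\mu(t)=e^{-(\|h_t'\|^2+1+\varphi(t)^2)/2}\ge cL^{\alpha-1/2}.
\]
The choice $\tilde v=v/\mu$ proves the proposition.\qed

\end{document}
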